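# Supermodular value functions and their alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supermodularity, concavity, and convexity in each variable separately all pass from payoffs to value functions. We prove a converse. Take any family of twice continuously differentiable payoffs of scalar variables, form nonnegative weighted sums, and maximize some of the variables over intervals. Suppose the family is regular, meaning that marginal payoffs can take either sign and that the variables interact. Then either all the payoffs share one of the three properties after a change of scale, or, on some interval, every continuous function of any number of variables is a uniform limit of value functions. A companion theorem needs neither smoothness nor regularity: any nontrivial property of continuous functions that is preserved by these operations, by limits, and by changes of origin and unit implies monotonicity or one of the three properties. We also obtain a converse to Topkis's value theorem under regularity, and versions of the companion theorem for maxmin problems and for marginal densities.

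**Keywords:** value functions, supermodularity, concavity, monotone comparative statics, dynamic programming

**JEL Classification:** C61, D21, D81

## 1 Introduction

Suppose that a firm operates several plants. The profit of each plant depends on a few variables, some of which it shares with other plants. The firm chooses the variables $t$ from a box $T$ and takes the variables $x$ as given, so its maximal profit is

$$v(x)=\max_{t\in T}\ \sum_j \lambda_j f^j(x,t).$$

An analyst knows the family from which the payoffs $f^j$ are drawn. She does not know the number of plants, the weights $\lambda_j\ge 0$, or the pattern of sharing. What can she say about $v$?

Monotone payoffs obviously give a monotone value. Beyond this there are three classical answers. If the payoffs are concave, so is $v$. If they are convex in each variable separately, so is $v$. If they are supermodular, so is $v$. The last result is due to Topkis (1978), and we follow Dziewulski and Quah (2017) in calling it the *Topkis Value Theorem*.

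The same short list governs dynamic programming, because the Bellman operator adds functions and then maximizes. Stokey, Lucas, and Prescott (1989) build on monotonicity and concavity, and Hopenhayn and Prescott (1992) on supermodularity. Smith and McCardle (2002) unify such arguments through closed convex cones of functions.

Dziewulski and Quah (2017) ask how far one can go when payoffs are not supermodular. Their Propositions 4 and 5 obtain a supermodular value from the ordinal conditions of Milgrom and Shannon (1994). They also identify the obstacle to using such conditions more widely, which is that they are lost when payoffs are added. This raises a general question. Is there a further structure, weaker than the classical ones or unrelated to them, that survives both addition and maximization?

**Our results.** Sections 2 and 3 treat an arbitrary family of $C^2$ payoffs. We require only that it be *regular*: at each level of each variable, some payoff is rising, some is falling, and there is some interaction with other variables, with all types of variable linked by these interactions. The Main Theorem leaves two possibilities. Either the variables can be rescaled so that all payoffs are supermodular, all are concave, or all are separately convex; or there is an interval on which value functions approximate every continuous function of any number of variables. Neither an orientation of the variables nor a linear structure is imposed. The proof recovers them from the family.

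Section 4 gives two applications. The first is a converse to the Topkis Value Theorem. When the payoffs of the actions form a regular family and the parameters interact with the actions, all value functions are supermodular in the parameters only if the payoffs are jointly supermodular, for some orientation of the actions. The second shows that, outside the three classical cases, finite data and optimal policies are also locally unrestricted.

Section 5 drops smoothness and regularity, and considers properties of continuous functions that do not depend on the origin or unit of measurement. Here the conclusion is global. Among the nontrivial closed convex cone properties preserved by maximization, exactly five are maximal: increasing, decreasing, concave, separately convex, and supermodular. Application 3 gives the list when Nature also minimizes, and Application 4 gives it when variables are integrated out.

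Earlier necessity results address other questions. Milgrom and Shannon (1994) show, for a given order, that supermodularity is needed if their ordinal conditions are to survive all linear perturbations. Quah and Strulovici (2012) determine when single crossing survives addition. Chen, Long, and Qi (2021) characterize constraints that preserve supermodularity, Dziewulski and Quah (2024) characterize monotone responses under linear objectives, and Whitmeyer (2026) recovers risk preferences from comparative statics. Each starts from a specified conclusion, whereas we ask which conclusions are possible. The unrestricted case is in the spirit of Debreu (1974) and Boldrin and Montrucchio (1986).

The closest mathematical precedents concern finite domains and go back to Post (1941). Thapper and Živný (2016) show that a family of cost functions on a finite set either obeys an abstract averaging inequality or encodes the maximum cut problem. Bulatov et al. (2013) show that log-supermodular functions of binary variables form a maximal class under products, marginalization, and limits. We borrow from this literature the device of building binary variables that prefer to disagree. On infinite domains, Bodirsky, Mamino, and Viola (2019) prove that submodularity is maximally tractable among piecewise linear homogeneous costs. None of these papers classifies value functions of continuous variables.

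## 2 Basic concepts

A *box* is a product of intervals. A function $f$ on a box is *supermodular* if $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For a $C^2$ function, this holds if and only if all cross partial derivatives are nonnegative. A function is *separately convex* if it is convex in each variable when the others are fixed.

We use two results of Topkis (1978). Let $F(x,t)$ be supermodular on a product of totally ordered sets, let $T$ be a product set, and suppose the maximum over $t\in T$ is attained. Then $\max_{t\in T}F(x,t)$ is supermodular. Moreover, the set of maximizers increases in the *strong set order*: if $t$ is optimal at $x$ and $t'$ is optimal at $x'\ge x$, then $t\wedge t'$ is optimal at $x$ and $t\vee t'$ is optimal at $x'$.

### 2.1 Payoffs and value functions

Each variable has a *type*, such as capital or labour. Formally, there are at most countably many types, each an open interval, and different types are regarded as disjoint. A point of a type is a *level*.

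A *payoff* is a $C^2$ function on a finite product of types, in which a type may occur more than once. A *section* of a payoff is obtained by fixing some of its arguments. Let $\mathcal F$ be any family of payoffs. An *objective* is a function of finitely many variables of the form

$$F(z)=c+\sum_{j}\lambda_j f^j(z^j),$$

where the sum is finite, $c\in\mathbb R$, $\lambda_j\ge0$, $f^j\in\mathcal F$, and each $z^j$ is a list of distinct variables of the appropriate types. A *value function* is

$$v(x)=\max_{t\in T}F(x,t),$$

where $F$ is an objective and $T$ is a compact box. We call the variables $t$ *actions*. There may be no actions, and a side of $T$ may be a single point. Sections are therefore value functions, and we assume without loss of generality that $\mathcal F$ contains the sections of its members.

The set $\mathcal V$ of value functions consists of continuous functions. It is closed under adding constants, under maximization over compact intervals, and under nonnegative combinations (give each summand its own copy of the actions). Value functions are *unrestricted* on a compact box if every continuous function on that box is a uniform limit of members of $\mathcal V$.

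A *scale* $\xi$ assigns to each type a $C^1$ function whose derivative never vanishes. A function $f$ has a property *in the scale* $\xi$ if $f(z)=\tilde f(\xi(z_1),\dots,\xi(z_k))$ and $\tilde f$ has that property. For supermodularity only the sign of $\xi'$ matters, so a change of scale amounts to *reversing* some of the types.

Levels $a$ and $b$ *interact with sign* $s\in\{-1,1\}$ if some two-variable payoff $f$, with its arguments in either order, satisfies $s f_{xy}(a,b)>0$. Two levels may interact with both signs. The family is *regular* if the following conditions hold.

**(R1)** At each level, some one-variable payoff has a positive derivative and some has a negative derivative.

**(R2)** Each level interacts with some level.

**(R3)** The types cannot be split into two nonempty groups with no interaction between the groups.

Let $\mathcal U$ be the set of nonnegative combinations of one-variable payoffs of a common type. Under (R1), for each level $a$ we fix positive multiples $u^a_+$ and $u^a_-$ of one-variable payoffs, with derivatives $1$ and $-1$ at $a$.

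Given (R1), the other two conditions can be arranged by restricting the domain. The levels that interact with some level form an open set. Regard its components as new types, and sort these into connected groups according to their interactions. The sections whose free variables lie in any one group then form a regular family.

### 2.2 Examples of families

**Example 1.** Say that the family *contains prices* if it contains $z$ and $-z$ for each type. Then (R1) holds. A scale that makes both of these functions concave, or both convex, is affine on each type. So with prices, concavity and separate convexity can be checked in the original variables.

**Example 2.** Let $\mathbb R$ be the only type. Each of the families $\{xy,\,-x^2\}$, $\{-(x+y)^2\}$, and $\{-xy\}$ is regular once prices are added. The first is supermodular, the second concave, and the third separately convex. None has either of the other two properties in any scale.

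**Example 3.** Let $(0,\infty)$ be the only type. The regular family $\{\ln x,\,-xy\}$ has none of the three properties in the original variable. It is concave in the scale $\xi=\ln$, as in geometric programming.

## 3 Value functions of regular families

**Main Theorem.** *For a regular family of $C^2$ payoffs, exactly one of the following holds.*

(A) *There is a scale in which all payoffs are supermodular, or one in which all are concave, or one in which all are separately convex. Every value function has the same property in that scale.*

(B) *There is a compact interval $J$ with nonempty interior such that value functions are unrestricted on $J^n$ for every $n$.*

The proof extracts one tool from the failure of each property in (A), and then combines the three tools.

The first tool is a *peak*: a level $b$ at which some $u\in\mathcal U$ has $u'(b)=0$ and $u''(b)<0$.

**Proposition 1.** *Under* (R1), *either there is a peak or there is a scale in which all payoffs are separately convex.*

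*Proof.* Suppose there is no peak, and let

$$\gamma(a)=\sup\{w''(a)/w'(a): w\in\mathcal U,\ w'(a)<0\}.$$

If $u,w\in\mathcal U$ and $u'(a)>0>w'(a)$, then $u/u'(a)-w/w'(a)$ belongs to $\mathcal U$ and has derivative zero at $a$. Its second derivative there is nonnegative, so $\gamma(a)\le u''(a)/u'(a)$. Considering each sign of $u'(a)$ in turn, we obtain $u''\ge\gamma u'$ for every $u\in\mathcal U$.

The function $\gamma$ is lower semicontinuous, hence measurable. It is locally bounded, since near $a$ it lies between $(u^a_-)''/(u^a_-)'$ and $(u^a_+)''/(u^a_+)'$. Define a scale by $\xi'=\exp\int\gamma$. For $u\in\mathcal U$, the function $u'/\xi'$ is locally Lipschitz, with derivative $(u''-\gamma u')/\xi'\ge0$ almost everywhere. Thus every one-variable section is convex in the scale $\xi$. □

The second tool turns a continuous action into a binary one. A *pair* is a set $B=\{a^-,a^+\}$ of two levels of one type, with $a^-<a^+$. It is a *switch* if some one-variable value function $\sigma$ is zero on $B$ and negative between $a^-$ and $a^+$.

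**Proposition 2.** *Under* (R1), *either there is a level with a switch in each of its neighbourhoods, or there is a scale in which all payoffs are concave.*

The proof is in the Appendix. The difficulty is that one scale must serve for all payoffs and all directions at once. We write this requirement as a system of linear inequalities in $\xi''/\xi'$. If the system has no solution, we use its Farkas multipliers to build a large objective with a critical point that violates the second-order condition.

*Remark.* It follows that, under (R1), all one-variable value functions are quasiconcave if and only if the payoffs are concave in some scale. Debreu and Koopmans (1982) found a related passage from ordinal to cardinal concavity for additively separable functions.

The third tool transmits a choice from one variable to another. A *chain* from $a$ to $b$ is a finite sequence of levels, starting at $a$ and ending at $b$, together with an interaction between each two consecutive levels. Its sign is the product of the signs of these interactions. The next lemma adapts the balance criterion of Harary (1953).

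**Lemma 1.** *In a regular family, any two levels are joined by a chain. If no reversal of types makes all payoffs supermodular, they are joined by chains of both signs.*

*Proof.* Being joined by a positive chain is an equivalence relation. Its classes are open. Indeed, any level $a$ interacts with some $b$, every $a'$ near $a$ interacts with $b$ with the same sign, and so the chain $a,b,a'$ is positive. Each type is connected and therefore lies in one class. The first claim now follows from (R3).

Fix a level $a_0$. If some chain from $a_0$ to itself is negative, a detour through it changes the sign of any chain, and we are done. Otherwise all chains from $a_0$ to a level $b$ have the same sign $\epsilon(b)$. This sign is constant on each type, and every interaction between $a$ and $b$ has sign $\epsilon(a)\epsilon(b)$. Reversing the types with $\epsilon=-1$ makes all cross partial derivatives nonnegative. □

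For a pair $B$, write $\zeta(a^-)=-1$ and $\zeta(a^+)=1$. The *cross difference* of a function $w$ on a product $B\times B'$ of pairs is $\sum\zeta(x)\zeta(x')w(x,x')$, summed over the four points.

We say that $B$ *drives* the level $b$ *with sign* $s$ if there is a two-variable value function $v(x,y)$ such that $v(a^-,\cdot)$ and $v(a^+,\cdot)$ are $C^2$ near $b$ and

$$s\,[v_y(a^+,b)-v_y(a^-,b)]>0.$$

If $a$ interacts with $b$ with sign $s$, then every pair close enough to $a$ drives $b$ with sign $s$: take for $v$ the payoff in question. By rescaling $v$ and adding a nonnegative multiple of $u^b_+(y)$ or $u^b_-(y)$, we can always arrange that

$$v_y(x,b)=s\,\zeta(x)\qquad\text{for }x\in B. \tag{1}$$

**Lemma 2.** *Assume* (R1), *and let $B$ drive $b$ with sign $s$.*

(i) *If a chain of sign $s'$ joins $b$ to $c$, then $B$ drives $c$ with sign $ss'$.*

(ii) *If $B'$ drives $b$ with sign $s'$, then some value function has a nonzero cross difference of sign $ss'$ on $B\times B'$.*

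*Proof.* (i) It suffices to treat a single interaction. Let $s'f_{yz}(b,c)>0$, and let $v$ satisfy (1). Choose $\delta>0$ so that, for all $y\in Y=[b-\delta,b+\delta]$ and $x\in B$, we have $s\zeta(x)v_y(x,y)\ge1/2$ and $s'f_{yz}(y,c)>0$. Choose $M$ greater than $2|f_y(y,z)|$ for all $y\in Y$ and all $z$ near $c$. Define

$$w(x,z)=\max_{y\in Y}\,\{Mv(x,y)+f(y,z)\}.$$

For $x\in B$ and $z$ near $c$, the maximand is strictly monotone in $y$, and the maximizer is $b+s\zeta(x)\delta$. Hence $w(x,\cdot)$ is $C^2$ near $c$, and

$$w_z(a^+,c)-w_z(a^-,c)=f_z(b+s\delta,c)-f_z(b-s\delta,c).$$

This has sign $ss'$.

(ii) Let $v$ and $\tilde v$ satisfy (1) for $(B,s)$ and $(B',s')$. On $B\times B'$,

$$\max_{|y-b|\le\delta}\{v(x,y)+\tilde v(x',y)\}=v(x,b)+\tilde v(x',b)+\delta\,|s\zeta(x)+s'\zeta(x')|+o(\delta).$$

The absolute value equals $1+ss'\zeta(x)\zeta(x')$, so the cross difference is $4ss'\delta+o(\delta)$. □

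**Proposition 3.** *Suppose that a regular family is neither supermodular nor concave in any scale. Then each peak $b$ lies in the interior of a compact interval $J_b$ such that value functions are unrestricted on $J_{b_1}\times\dots\times J_{b_n}$, for every $n$ and all peaks $b_1,\dots,b_n$, not necessarily distinct.*

The proof is in the Appendix. A switch supplies binary actions, and Lemmas 1 and 2 let us give them any joint payoff. Many binary actions then imitate the dual variable in a conjugate function, which produces a rich set of convex functions. The concavity available at a peak cancels their common curvature and leaves an arbitrary remainder.

*Proof of the Main Theorem.* A scale maps boxes to boxes, and each property in (A) is preserved by nonnegative combinations and by maximization over a box. So the second sentence of (A) follows from the first. Each property is also preserved by uniform limits and fails for some continuous function on $J^2$. Hence (A) and (B) are incompatible. If (A) fails, Proposition 1 gives a peak $b$, and Proposition 3 gives (B) with $J=J_b$. □

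**Example A.** A plant produces $f(k,\ell,t)=(k\ell)^t$ from capital $k>0$ and labour $\ell>0$, using a technology $t\in(0,1/2)$. This is a case of Example D in Dziewulski and Quah (2017), whose ordinal theorem shows that output is supermodular in $(k,\ell)$ once $t$ is chosen optimally from a compact interval.

Now consider the family consisting of $f$ and prices. We have $f_{k\ell}>0$, while $f_{kt}=(f/k)(1+t\ln k\ell)$ takes both signs for every $t$. So the family is regular, and no reversal makes it supermodular. It is not concave, since $f_{tt}=f\cdot(\ln k\ell)^2$. Every level of capital or labour is a peak, since $f_{kk}<0$ and $f_{\ell\ell}<0$. By Proposition 3, near any input profile, firms made up of such plants have value functions that approximate any continuous function.

The conclusion in (B) cannot be made global. The family $\{\pm x,\,-xy,\,x^3\}$ on $\mathbb R$ falls under (B), yet its value functions are separately convex on $(0,\infty)^n$.

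Nor can regularity be dropped. The family of all increasing payoffs on $\mathbb R$ violates (R1) and satisfies neither (A) nor (B). The family $\{\pm x,\,-x^2,\,x^2y^2\}$ violates (R2) only at the level $0$, and it does not satisfy (A). It is supermodular when $\mathbb R$ is ordered by absolute value, with ties broken by sign. Its value functions are therefore supermodular on $(0,\infty)^2$ and on $(-\infty,0)^2$, so (B) fails as well.

## 4 Applications

### Application 1: A converse to the Topkis Value Theorem

Divide the types into *parameter* types and *action* types. In a *model*, every action is chosen from a compact interval, and parameters are never chosen. As in Dziewulski and Quah (2017), we assume that payoffs are supermodular in the parameters when the actions are fixed. This is clearly necessary for statement (i) below.

**Proposition 4.** *Suppose that the payoffs are supermodular in the parameters, that the sections depending only on actions form a regular family, and that some parameter level interacts with some action level. The following are equivalent.*

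(i) *In every model, the value is supermodular in the parameters.*

(ii) *Some action types can be reversed so that, in every model, the set of optimal actions increases with the parameters in the strong set order.*

(iii) *Some action types can be reversed so that every payoff is jointly supermodular.*

*Proof.* Topkis's results show that (iii) implies (i) and (ii). Suppose (iii) fails. We claim that some action level $b$ is driven with sign $1$ by a pair $B$ of parameter levels, and with sign $-1$ by a pair $B'$ of parameter levels. Lemma 2 is available here, because along a chain of action levels its proof maximizes only over actions and uses (R1) only at action levels.

Suppose first that no reversal makes the family of action payoffs supermodular. Some pair of parameter levels drives some action level. By Lemmas 1 and 2(i), it does so with both signs.

Otherwise, orient the action types so that all interactions between actions are positive. Since (iii) fails for this orientation, some interaction between a parameter and an action is negative. Since (iii) also fails for the opposite orientation, another is positive. Any two action levels are joined by a positive chain, so Lemma 2(i) carries both signs to the same level. This proves the claim.

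By Lemma 2(ii), some model has a value with a negative cross difference on $B\times B'$, so (i) fails. Next, take functions satisfying (1) for $B$ and for $B'$, and maximize each over a short interval around $b$. In the first model the unique optimal $y$ rises as the parameter moves up through $B$. In the second it falls as the parameter moves up through $B'$. So (ii) fails under either orientation of $y$. □

When the family contains prices, the passage from (ii) to (iii) is essentially the observation of Milgrom and Shannon (1994) recalled in the Introduction. The main content is that (i) implies (iii), since (i) mentions neither optimal actions nor an order on them. Under these assumptions, any condition that goes beyond Topkis's must therefore restrict how payoffs are combined.

### Application 2: Data and policies

**Proposition 5.** *Suppose that* (B) *holds on $J$.*

(i) *Every function on a finite subset of $J^n$ is exactly the restriction of a value function.*

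(ii) *For every continuous $\tau:J^n\to J^m$ and every $\varepsilon>0$, there is a problem with exogenous variables $x\in J^n$, and with $y\in J^m$ among its actions, in which every optimal choice satisfies $\|y-\tau(x)\|\le\varepsilon$.*

*Proof.* (i) The restrictions form a dense convex subset of a finite-dimensional space, and hence the whole space.

(ii) Choose $v\in\mathcal V$ within $\varepsilon^2/2$ of $-\|y-\tau(x)\|^2$ on $J^{n+m}$, and maximize over $y\in J^m$. Comparing an optimal $y$ with $\tau(x)$ gives $\|y-\tau(x)\|^2\le\varepsilon^2$. □

## 5 Properties preserved in dynamic programming

To establish a property of the solution to a Bellman equation, one usually shows that it survives the addition of a current payoff, discounting, maximization, and passage to the limit. The properties used in practice are also unaffected by the names of the variables and by the origin and unit of measurement. We now classify the maximal properties of this kind.

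Fix $k\ge3$. A set $\mathcal P$ of continuous functions on $\mathbb R^k$ is *inheritable* if it satisfies three conditions.

**(P1)** It is a convex cone, contains the constants, and is closed under locally uniform limits.

**(P2)** It is preserved by permutations of the variables, and by replacing $f(x)$ with $f(\alpha x+\beta)$, where $\alpha>0$ is a scalar and $\beta\in\mathbb R^k$.

**(P3)** It is preserved by maximizing one variable over a compact interval, possibly a single point.

A function of fewer than $k$ variables is regarded here as a function on $\mathbb R^k$. Admitting other constraint correspondences, in addition to intervals, would only strengthen (P3).

**Main Theorem (∗).** *The increasing, the decreasing, the concave, the separately convex, and the supermodular continuous functions form five inheritable sets. An inheritable set that is contained in none of them contains every continuous function of $k-1$ variables.*

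*Proof.* The first claim is classical. Let $\mathcal P$ be inheritable and contained in none of the five sets. The convolution of a member with a smooth, compactly supported probability density is a limit of convex combinations of translates, so it lies in $\mathcal P$. The five sets are closed. Hence each of the five properties fails for some smooth member of $\mathcal P$.

*Step 1: linear functions.* Some smooth member has a positive partial derivative at some point. Fixing the other variables gives a one-variable member $u$ with $u'(p)>0$. Then $[u(p+\alpha x_1)-u(p)]/\alpha\to u'(p)x_1$ as $\alpha\to0$, so $x_1\in\mathcal P$. Similarly $-x_1\in\mathcal P$, and so $\mathcal P$ contains all affine functions. For any smooth $f\in\mathcal P$ and any $p$, it therefore contains

$$\lim_{\alpha\to0}\ \alpha^{-2}\big[f(p+\alpha x)-f(p)-\alpha\nabla f(p)\cdot x\big]=\tfrac12\,x^\top\nabla^2f(p)\,x. \tag{2}$$

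*Step 2: quadratic functions.* The failure of separate convexity and (2) give $-x_1^2\in\mathcal P$.

The failure of concavity gives a quadratic form $q\in\mathcal P$ that is positive somewhere. Set variables to zero until no further variable can be removed without losing this property, and name one of the remaining variables $x_1$. Then $q\le0$ when $x_1=0$, while $q(d)=q(-d)>0$ for some $d\in[-1,1]^k$. Maximizing over the other variables in $[-1,1]$ gives a function of $x_1$ that is zero at $0$ and positive at $\pm d_1$. It is not concave. Smoothing it and applying (2) gives $x_1^2\in\mathcal P$.

The failure of supermodularity and (2) give a form $ax_1^2+bx_2^2-x_1x_2$, and hence $-x_1x_2\in\mathcal P$. Then

$$|x_1+x_2|=\max_{|x_3|\le1}\,(-x_1x_3-x_2x_3)$$

belongs to $\mathcal P$. Smoothing and (2) give $(x_1+x_2)^2$, and hence $x_1x_2$. So $\mathcal P$ contains every polynomial of degree at most two.

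*Step 3: all functions.* Write $y=(x_1,\dots,x_{k-1})$. For $a\in\mathbb R^{k-1}$ and $b\in\mathbb R$, the set $\mathcal P$ contains $|a\cdot y-b|=\max_{|x_k|\le1}x_k(a\cdot y-b)$. Let $\phi$ be $C^2$, let $R>0$, and let $K\ge|\phi''|$ on $[-R,R]$. On that interval, $\phi(s)$ differs by an affine function from

$$-\tfrac K2s^2+\tfrac12\int_{-R}^{R}\big(\phi''(b)+K\big)\,|s-b|\,db.$$

So some member of $\mathcal P$ agrees with $\phi(a\cdot y)$ wherever $|a\cdot y|\le R$. Letting $R\to\infty$ gives $\phi(a\cdot y)\in\mathcal P$. In particular, $\mathcal P$ contains the functions $\pm e^{a\cdot y}$. Their linear span is dense in the continuous functions of $y$, by the Stone–Weierstrass theorem. □

The number $k-1$ is best possible. The closure of the sums of continuous functions of $k-1$ variables is inheritable and lies in none of the five sets, but it omits $x_1x_2\cdots x_k$.

Now consider a property that is defined for any number of variables, is unaffected by adding variables on which a function does not depend, and is inheritable for every $k\ge 3$. If it implies none of the five properties, the theorem applies for all large $k$, so the property holds for every continuous function. None of the five implies another. They are therefore exactly the maximal nontrivial properties of this kind. The theorem does not list their refinements, and it does not cover properties that are lost under addition, such as gross substitutability.

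### Application 3: Maxmin problems

Suppose that Nature may also choose any variable from a compact interval, so as to minimize the agent's payoff.

**Proposition 6.** *Let $\mathcal P$ be inheritable and also preserved by minimizing one variable over a compact interval. Then either $\mathcal P$ contains every continuous function of $k-1$ variables, or its members are all increasing, all decreasing, all concave, all convex, or all additively separable.*

*Proof.* Suppose that $\mathcal P$ omits some continuous function of $k-1$ variables, and that its members are not all increasing, not all decreasing, and not all additively separable. By Step 1 above, $\mathcal P$ contains a form $q(x,t)=ax^2+bt^2+cxt$ with $c\ne0$. The maximum and the minimum of $q(x_1,x_3)+q(x_2,x_3)$ over $|x_3|\le\delta$ are

$$a(x_1^2+x_2^2)\pm\delta\,|c|\,|x_1+x_2|, \tag{3}$$

up to an error of at most $2|b|\delta^2$. For small $\delta$, their cross differences on $\{-1,1\}^2$ have opposite signs. So neither $\mathcal P$ nor $-\mathcal P$ consists of supermodular functions.

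Both sets are inheritable. By Main Theorem (∗), the members of $\mathcal P$ are all concave or all separately convex, and they are also all convex or all separately concave. If they were neither all concave nor all convex, they would be affine in each variable. Then $a=b=0$ and (3) is exact, although it is not affine in $x_1$. This is a contradiction. □

Each of the five properties in Proposition 6 is preserved by both operations. Supermodularity is no longer on the list. The maxmin results of Dziewulski and Quah (2017) are consistent with this, since they give Nature's variable a special role: it enters linearly, and the action and the state are one-dimensional.

### Application 4: Marginal densities

Multiplying likelihoods adds their logarithms. Integrating out a latent variable replaces a log-density $f$ with

$$\log\int_a^b e^{f(x)}\,dx_i,\qquad a<b. \tag{4}$$

This operation preserves concavity (Prékopa, 1973) and supermodularity (Karlin and Rinott, 1980). It preserves separate convexity by Hölder's inequality, and it clearly preserves monotonicity.

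**Proposition 7.** *If $\mathcal P$ satisfies* (P1) *and* (P2) *and is preserved by* (4), *then it is contained in one of the five sets of Main Theorem* (∗), *or it contains every continuous function of $k-1$ variables.*

*Proof.* As $M\to\infty$, the function $M^{-1}\log\int_a^be^{Mf}dx_i$ converges to $\max_{x_i\in[a,b]}f$. The convergence is locally uniform because $f$ is uniformly continuous on compact sets. Single points are handled by letting $b\downarrow a$. So (P3) holds, and Main Theorem (∗) applies. □

## Appendix

**Proof of Proposition 2.** We distinguish two cases.

*Case 1. Some objective $F$ has a critical point $p$ at which its Hessian is not negative semidefinite.*

Take a minimal principal submatrix $H$ that is not negative semidefinite, and fix the variables outside it at their values in $p$. Choose $d$ with all $|d_i|\le1$ and $\mu=\frac12d^\top Hd>0$. By minimality, the form is nonpositive on vectors whose first coordinate is zero. In particular $d_1\ne0$.

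Let $v_\delta(x_1)$ be the maximum of $F$ over the other variables, each within $\delta$ of its value in $p$. By Taylor's theorem,

$$v_\delta(p_1)\le F(p)+o(\delta^2),\qquad v_\delta(p_1\pm\delta d_1)\ge F(p)+\mu\delta^2-o(\delta^2).$$

For small $\delta$, the value function $\sigma=v_\delta-F(p)-\mu\delta^2/2$ is negative at $p_1$ and positive at $p_1\pm\delta d_1$. Its nearest zeros on the two sides of $p_1$ form a switch within $\delta$ of $p_1$.

*Case 2. Every objective has a negative semidefinite Hessian at each of its critical points.*

We seek a function $\gamma$ on the levels such that

$$d^\top\nabla^2f(p)\,d\ \le\ \sum_i\gamma(p_i)\,\partial_if(p)\,d_i^2 \tag{A1}$$

for every payoff $f$, point $p$, and vector $d$.

*Step 1: finite subsystems.* Take finitely many triples $(f^j,p^j,d^j)$ in which every coordinate $d^j_i$ is nonzero. Let $A$ be the finite set of levels $p^j_i$. Suppose that the corresponding inequalities (A1) have no solution. By Farkas's lemma there are $\lambda_j\ge0$ such that

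$$Q:=\sum_j\lambda_j\,(d^j)^\top\nabla^2f^j(p^j)\,d^j>0$$

and

$$\sum_{(j,i):\,p^j_i=a}\lambda_j\,\partial_if^j(p^j)\,(d^j_i)^2=0\qquad\text{for each }a\in A. \tag{A2}$$

Let $R$ be the set of index pairs $(j,i)$, let $r=|R|$, and let $e_{ji}$ be the unit vectors of $\mathbb Z^R$. For $m\in\mathbb Z^R$ put $\chi(m)=\prod_{(j,i)}(d^j_i)^{m_{ji}}$. Then $\chi(m)\ne0$ and $\chi(m+e_{ji})=d^j_i\chi(m)$.

Let $C=\{1,\dots,N\}^R$. For each $a\in A$ and $m\in\{1,\dots,N+1\}^R$, introduce a variable $z[a,m]$ of the same type as $a$. Define the objective

$$F_0=\sum_{m\in C}\sum_j\frac{\lambda_j}{\chi(m)^2}\ f^j\Big(\big(z[p^j_i,\ m+e_{ji}]\big)_i\Big).$$

The variables within each term are distinct. Consider the point $\bar z[a,m]=a$ and the direction $\Delta[a,m]=\chi(m)$. The term indexed by $(m,j)$ is evaluated at $p^j$ and moves in the direction $\chi(m)d^j$. So the second derivative of $F_0$ at $\bar z$ along $\Delta$ is $N^rQ$.

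The partial derivative of $F_0$ with respect to $z[a,m]$ at $\bar z$ is

$$G[a,m]=\chi(m)^{-2}\sum_{(j,i):\ p^j_i=a,\ m-e_{ji}\in C}\lambda_j\,\partial_if^j(p^j)\,(d^j_i)^2.$$

By (A2), it vanishes when $m\in\{2,\dots,N\}^R$. There are $O(N^{r-1})$ other variables, and for each of them $|G[a,m]|\,\chi(m)^2$ is bounded independently of $m$ and $N$.

For each such variable, add $|G[a,m]|\,u^a_\pm(z[a,m])$ to $F_0$, with the sign chosen to cancel $G[a,m]$. Each addition changes the second derivative along $\Delta$ by a bounded amount. The resulting objective has a critical point at $\bar z$, with second derivative $N^rQ-O(N^{r-1})$ along $\Delta$. This is positive for large $N$, contrary to the hypothesis of Case 2.

*Step 2: the whole system.* Applied at $a$ to the payoffs underlying $u^a_+$ and $u^a_-$, inequality (A1) says that $\gamma(a)$ lies in

$$I_a=\big[(u^a_+)''(a),\ -(u^a_-)''(a)\big].$$

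These intervals are nonempty by Step 1, and their product is compact. Each inequality (A1) defines a closed subset of the product. When all $d_i\neq0$, any finitely many of these subsets intersect: apply Step 1 after adding the two inequalities that define $I_a$ for each level involved. So some $\gamma$ satisfies (A1) whenever all $d_i\ne0$, and then for all $d$ by continuity. This $\gamma$ is locally bounded, since near $a$ it lies between $(u^a_+)''/(u^a_+)'$ and $(u^a_-)''/(u^a_-)'$.

*Step 3: a measurable solution.* Let $\rho_n$ be a step function that maps each type into itself, with $|\rho_n(a)-a|\le1/n$. The functions $\gamma_n=\gamma\circ\rho_n$ are measurable and uniformly bounded on each compact interval. By a diagonal argument, a subsequence converges weak-∗ in $L^\infty$, on every compact interval of every type, to a locally bounded measurable function $\bar\gamma$.

Fix $f$ and $d$, and apply (A1) at the point $(\rho_n(p_i))_i$. Since $f$ is $C^2$, inequality (A1) holds at $p$ with $\gamma_n$ in place of $\gamma$, up to an error that tends to zero locally uniformly in $p$. Integrate against a nonnegative, continuous, compactly supported function of $p$, and pass to the limit. This shows that $\bar\gamma$ satisfies (A1) for almost every $p$. Using a countable dense set of vectors $d$, we conclude that for each $f$ the matrix

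$$W(p)=\nabla^2f(p)-\operatorname{diag}\big(\bar\gamma(p_i)\,\partial_if(p)\big)$$

is negative semidefinite for almost every $p$.

*Step 4: the scale.* Let $\xi'=\exp\int\bar\gamma$, and let $\tilde f$ represent $f$ in this scale. Both $\xi$ and its inverse have locally Lipschitz derivatives, so $\tilde f$ has a locally Lipschitz gradient. By the chain rule, its Hessian is almost everywhere $S^{-1}W(p)S^{-1}$, where $S=\operatorname{diag}(\xi'(p_i))$. This matrix is negative semidefinite. Hence the mollifications of $\tilde f$ are concave on the boxes where they are defined, and their limit $\tilde f$ is concave. □

**Proof of Proposition 3.** Let $\bar{\mathcal V}$ be the closure of $\mathcal V$ under locally uniform convergence. Like $\mathcal V$, it is closed under nonnegative combinations and under maximization over compact intervals.

*Step 1: binary actions.* By Proposition 2, some level $a$ has switches in all its neighbourhoods. Choose a switch $B=\{a^-,a^+\}$ close enough to $a$ that it drives some level, which is possible by (R2), and that

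$$u^a_+(a^+)>u^a_+(a^-),\qquad u^a_-(a^+)<u^a_-(a^-).$$

By Lemmas 1 and 2(i), $B$ drives every level with both signs.

Let $\sigma$ be the value function that makes $B$ a switch. For $F\in\bar{\mathcal V}$, the functions

$$\max_{t\in[a^-,a^+]}\{F(x,t)+M\sigma(t)\}$$

decrease to $\max_{t\in B}F(x,t)$ as $M\to\infty$. The limit is continuous, so the convergence is locally uniform by Dini's theorem. Thus $\bar{\mathcal V}$ is closed under maximization over $B$.

*Step 2: every function on $B^m$ is the restriction of a member of $\bar{\mathcal V}$.* The restrictions form a convex cone containing the constants. It contains $\pm\zeta(t_l)$, by our choice of $B$. Every function on $B^2$ has the form

$$c_0+c_1\zeta(t_1)+c_2\zeta(t_2)+c_{12}\zeta(t_1)\zeta(t_2),$$

and Lemma 2(ii) supplies value functions with either sign of $c_{12}$. So the cone contains all polynomials of degree at most two in the variables $\zeta(t_l)$.

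We now use a standard device from pseudo-Boolean optimization (see Boros and Hammer, 2002). For $\eta\in\{-1,1\}^m$, the function

$$\max_{t_0\in B}\ \frac{1+\zeta(t_0)}2\Big(1-m+\sum_{l=1}^m\eta_l\,\zeta(t_l)\Big)$$

equals one if $\zeta(t_l)=\eta_l$ for all $l$, and zero otherwise. By Step 1 it lies in the cone. Every function on $B^m$ is a constant plus a nonnegative combination of these indicators.

*Step 3: the interval $J_b$.* Let $b$ be a peak, and take $u\in\mathcal U$ with $u'(b)=0>u''(b)$. Let $v(t,x)$ be a value function through which $B$ drives $b$ with sign $1$. Put

$$g=v(a^-,\cdot),\qquad h=v(a^+,\cdot)-v(a^-,\cdot).$$

Both functions are $C^2$ near $b$, and $h'(b)>0$. By (R1), there is $u_0\in\mathcal U$ with $(g+u_0)'(b)=-h'(b)/2$. For $K>0$, define a $C^2$ function $\phi$ near $h(b)$ by

$$\phi(h(x))=-(g+u_0+Ku)(x).$$

Then $\phi'(h(b))=1/2$, and

$$\phi''(h(b))\,h'(b)^2=-\tfrac12h''(b)-(g+u_0)''(b)-Ku''(b).$$

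Fix $K$ large enough to make this positive. Choose a compact interval $J_b$ around $b$ on which $h'>0$, and such that $\phi''>0$ and $1/4\le\phi'\le3/4$ on $h(J_b)$. The value function $w(t,x)=v(t,x)+u_0(x)+Ku(x)$ satisfies, for $x\in J_b$,

$$w(a^-,x)=-\phi(h(x)),\qquad w(a^+,x)=h(x)-\phi(h(x)). \tag{A3}$$

*Step 4: approximation.* Given peaks $b_1,\dots,b_n$, let $h_i$, $\phi_i$, and $w_i$ be the functions from Step 3. The map $y_i=h_i(x_i)$ is a homeomorphism from $X=\prod_iJ_{b_i}$ onto a compact box $Y$.

Let $\omega$ be any polynomial in $y$. For small $\varepsilon>0$, the function

$$\psi(y)=\sum_i\phi_i(y_i)+\varepsilon\,\omega(y)$$

is convex on $Y$, with gradient in $[0,1]^n$. Its conjugate $\psi^*(\theta)=\max_{y\in Y}\{\theta\cdot y-\psi(y)\}$ is continuous, and

$$\psi(y)=\max_{\theta\in[0,1]^n}\{\theta\cdot y-\psi^*(\theta)\}\qquad\text{for }y\in Y, \tag{A4}$$

with the maximum attained at $\theta=\nabla\psi(y)$.

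Introduce binary actions $t_{il}\in B$, for $i\le n$ and $l\le N$. Let $\theta_i(t)$ be the fraction of $t_{i1},\dots,t_{iN}$ that equal $a^+$. By Step 2, some $c\in\bar{\mathcal V}$ equals $-\psi^*(\theta(t))$ on $B^{nN}$. By Step 1,

$$V_N(x)=\max_{t\in B^{nN}}\Big\{c(t)+\frac1N\sum_{i,l}w_i(t_{il},x_i)\Big\}$$

belongs to $\bar{\mathcal V}$. For $x\in X$, equation (A3) gives

$$V_N(x)=\max_{\theta\in\{0,1/N,\dots,1\}^n}\{\theta\cdot y-\psi^*(\theta)\}-\sum_i\phi_i(y_i).$$

By (A4), $V_N$ converges uniformly on $X$ to $\varepsilon\,\omega(y)$. Dividing by $\varepsilon$, we see that every polynomial in $y$ is a uniform limit of value functions on $X$. By the Weierstrass theorem, so is every continuous function on $X$. □
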